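# Extreme resolved shear stress in periodic cells of random cubic polycrystals: A Gumbel law for most cell sizes and the collapse of mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the largest grain-averaged resolved shear stress $X(r)$ in a periodic cell of $r^3$ cubic grains. The grains are made of a linearly elastic, anisotropic cubic crystal, their orientations are independent with a common smooth positive density, and the prescribed mean strain is not hydrostatic. No assumption is made on the tail or the dependence of the stresses, and the anisotropy need not be small. We prove that, for all large $r$, the distribution function of $X(r)$ is uniformly close to a finite product of Gumbel distribution functions. Outside a set of sizes of logarithmic density zero, it is close to a single Gumbel distribution function, and the relative scatter is of order $1/\log r$ up to arbitrarily small powers of $\log r$. Along any sequence of sizes tending to infinity, an asymptotically exact mixture of boundedly many Gumbel and Normal laws must reduce to a single Gumbel law. For periodic cells, this settles in the negative the large-cell form of the multi-regime conjecture of Vandekerkhove, Padbidri and McDowell.

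**AMS subject classifications:** Primary 60G70; secondary 35B27, 62G32, 74Q05.

**Keywords and phrases:** Extreme value, Gumbel, metal fatigue, mixture, polycrystal, stochastic homogenization.

## 1. Introduction

In high cycle fatigue, cracks form in the few grains where the driving force is largest. Materials scientists therefore simulate many small random polycrystals, record the maximum of a fatigue indicator in each, and fit a distribution to these maxima. Przybyla and McDowell [2] use the Gumbel law for this purpose. For a recent numerical study of how neighboring grains produce large elastic stresses, see Bretin and Bocher [3].

Vandekerkhove, Padbidri and McDowell [1] examined this practice for the resolved shear stress in a linearly elastic aggregate of cubic grains. Their ICE criterion preferred mixtures of Gumbel and Normal laws to a single Gumbel law. They conjectured that the microstructures fall into several regimes, each with its own Gumbel or Normal law for the maximum. The issue matters because the fitted law is meant to be extrapolated to volumes far larger than those simulated.

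Classical extreme value theory does not decide it. That theory requires a regular marginal tail, whereas the stress in a grain is an implicit function of all the orientations. For resistor and fuse networks, the largest local field has been studied by heuristic and numerical methods, see Duxbury et al. [4], Machta and Guyer [5] and Manzato et al. [6]. Quantitative homogenization gives rigorous upper bounds on the tails of local fields, see Armstrong and Smart [7], Gloria et al. [8] and, for elasticity, Gu and Zhuge [9]. A limit law needs much more, namely ratios of very small tail probabilities up to a factor $1+o(1)$. We know of no earlier limit theorem for the maximal stress of a uniformly elliptic random medium in dimension greater than one.

Our aim is to derive the law of the maximum from the equations of elasticity, in the periodic version of the model of [1]. Section 2 describes the model and the method. Section 3 states the limit theorems, and Section 4 applies them to the multi-regime conjecture. The proofs occupy Appendix A, and the homogenization estimates they use are established in Appendix B.

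## 2. Problem and methodology

The grains are the cubes $Q_z:=z+[0,1)^3$, $z\in\mathbb Z^3$, and $\omega=(U_z)$ is the collection of their orientations in $SO(3)$. Let Sym be the space of symmetric $3\times3$ matrices and Dev its traceless subspace. Multiples of the identity $I$ are called *hydrostatic*. A cubic crystal whose axes are the columns $U^1,U^2,U^3$ of $U$ has stiffness

$$
C(U)\xi:=c_{12}(\operatorname{tr}\xi)I+2c_{44}\xi+\alpha\sum_{i=1}^3(U^i\cdot\xi U^i)\,U^i\otimes U^i,\qquad \alpha:=c_{11}-c_{12}-2c_{44}. \tag{1}
$$

We set $C(x):=C(U_z)$ on $Q_z$ and write $\nabla^s$ for the symmetric gradient. Under a mean strain $E\in\mathrm{Sym}$, the strain in the cell $[0,r)^3$ is $e^{\rm per}=E+\nabla^s\phi$, where $\phi$ is periodic and $\operatorname{div}(Ce^{\rm per})=0$ on the torus $(\mathbb R/r\mathbb Z)^3$.

The slip systems are described by a finite set $\mathcal M=-\mathcal M\subset\mathrm{Dev}$ of Schmid tensors. For a strain field $e$, put

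$$
\lambda_{z,M}(e):=\int_{Q_z}U_zMU_z^T:Ce,\qquad R_z[e]:=\max_{M\in\mathcal M}\lambda_{z,M}(e).
$$

The quantity of interest is

$$
X(r):=\max_{z\in\{0,\dots,r-1\}^3}R_z[e^{\rm per}].
$$

We denote its cumulative distribution function (cdf) by $F_r$, and we write $KS(F,G):=\sup|F-G|$.

**Extreme Value Problem.** *Which distributions describe $X(r)$ when $r$ is large?*

**Proposed Methodology.** We do not compute the tail of the stress. Instead we construct a deterministic flow $\Phi_t$ of orientations. It slightly rotates the grains in a shell surrounding a highly stressed region, and it multiplies every resolved shear stress inside by approximately $1+t$. The shell is so wide that it homogenizes even conditionally on the rare event, and so narrow that the log-Jacobian of $\Phi_t$ is nearly linear in $t$ on the relevant range. The tail is then locally a Laplace transform. Log-convexity forces this transform to be a single exponential at most levels.

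Perturbations of many variables at a small cost go back to the Mermin–Wagner theorem, see Pfister [10]. Chatterjee [11] and Elboim [12] use them to bound fluctuations from below. Biskup and König [13] obtain a Gumbel law for eigenvalues of random Schrödinger operators, where shifting the potential shifts the eigenvalue exactly. A polycrystal has no such exact symmetry, and our main task is to build an approximate one.

## 3. Assumptions and asymptotic results

**Assumption (C).** The crystal is stable and anisotropic: $c_{44}>0$, $c_{11}>|c_{12}|$, $c_{11}+2c_{12}>0$ and $\alpha\ne0$. The set $\mathcal M$ spans Dev, as it does for face centered cubic slip.

**Assumption (O).** The $U_z$ are independent, with a common smooth positive density with respect to Haar measure.

**Assumption (L).** The mean strain $E$ is not hydrostatic.

If $\alpha=0$ or $E$ is hydrostatic, the stress is uniform, so these two exclusions only remove the cases without grain interaction.

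**Theorem 1.** *Under (C), (O) and (L), there is $\gamma>0$ such that for every large $r$ some finite product of Gumbel cdfs,*

$$
G_r(y)=\prod_j\exp\big(-e^{-(y-b_{r,j})/a_{r,j}}\big),\qquad a_{r,j}>0,
$$

*satisfies $KS(F_r,G_r)\le(\log r)^{-\gamma}$. The number of factors may depend on $r$.*

**Theorem 2.** *Assume (C), (O) and (L), and let $\kappa\in(0,1)$. There are $\gamma,K>0$ and a set $\mathcal E\subset\mathbb N$ with*

$$
\sum_{r\in\mathcal E,\ r\le N}\frac1r\le K(\log N)^{1-\gamma},\qquad N\ge2,
$$

*such that for every $r\notin\mathcal E$ there exist $a_r,b_r>0$ satisfying*

$$
\sup_{x\in\mathbb R}\big|\mathbb P\big(X(r)\le b_r+a_rx\big)-\exp(-e^{-x})\big|\le(\log r)^{-\gamma}
$$

*and*

$$
(\log r)^{-1-\kappa}\le a_r/b_r\le(\log r)^{-1+\kappa}.
$$

**Discussion.** By convergence of types, Theorem 2 shows that the Gumbel law is the only possible non-degenerate limit of the full sequence under affine normalization. We do not prove that $\mathcal E$ can be taken finite. The proof leaves room for rare sizes at which two exponential rates contribute equally to the tail. Theorem 1 covers these sizes too: the rates then combine as a product of cdfs, that is, as competing risks.

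## 4. Application to the multi-regime model

The model conjectured in [1, Section 4.3] is

$$
F_r\simeq\sum_{j=1}^{L_1}\pi_jF_{\mathcal G(\mu_j,\beta_j)}+\sum_{j=L_1+1}^{L}\pi_jF_{\mathcal N(m_j,\sigma_j^2)}, \tag{2}
$$

where $\mathcal G$ and $\mathcal N$ denote Gumbel and Normal laws. The next result has no exceptional set of sizes.

**Theorem 3.** *Assume (C), (O) and (L), and fix $L$. Let $r_i\to\infty$, and let $\widehat F_i$ be mixtures of the form (2), with arbitrary $L_1$, weights and parameters depending on $i$. If $KS(F_{r_i},\widehat F_i)\to0$, then the total weight of the Normal components tends to zero, and there are single Gumbel cdfs $G_i$ with $KS(\widehat F_i,G_i)\to0$.*

**Comment.** These results can also be read in the ICE distance of [1]. For $J$ competing models, this distance is $\frac12\int|F_r-G|\,dF_*$, where $F_*$ is the average of $F_r$ and the $J$ fitted cdfs. The cdf $F_r$ is continuous, by the analyticity argument of Section A.5 and because $X(r)>0$. Monotonicity then gives $\int|F_r-G|\,dF_r\ge KS(F_r,G)^2/2$. Hence

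$$
\frac{KS^2}{4(J+1)}\le ICE\le\frac{KS}2,
$$

and the two distances tend to zero together.

## 5. Summary and conclusions

Under (C), (O) and (L), a single Gumbel law describes the largest resolved shear stress for all large periodic cells outside a set of sizes of logarithmic density zero. A mixture of boundedly many distinct Gumbel and Normal regimes cannot persist along any sequence of growing cells.

These conclusions are asymptotic. They do not dispute the fits reported in [1] for $r=5$ and $r=10$, but they show that such a structure should not be extrapolated. Free surfaces, plasticity and the removal of the set $\mathcal E$ are not treated here.

## Appendix A

### A.1. Notation and preliminary facts

Let $\square_k(z):=z+[-\lfloor k/2\rfloor,\lceil k/2\rceil)^3$ and $\square_k:=\square_k(0)$, with non-integer sides rounded. "Dyadic" means a power of two. We write $\langle\cdot\rangle_D$ for the average over $D$, $\|\cdot\|_D:=\langle|\cdot|^2\rangle_D^{1/2}$ for the normalized norm, and $a\odot b$ for the symmetric part of $a\otimes b$. A *solution* is a displacement $w$ with $\operatorname{div}C\nabla^sw=0$. Constants $K,c>0$ may depend on the model and on fixed small parameters.

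In the infinite medium, $u_\xi$ is the entire solution for which $u_\xi-\xi x$ is sublinear. We put $e_\xi:=\nabla^su_\xi$ and denote the homogenized stiffness by $\bar C$ (see Appendix B). Since $C(U)I=(c_{11}+2c_{12})I$, we have $e_I=I$, $\bar CI=C(U)I$ and $\bar C(\mathrm{Dev})=\mathrm{Dev}$. We may therefore assume $E\in\mathrm{Dev}\setminus\{0\}$. We abbreviate $e:=e_E$ and $R_z:=R_z[e]$.

If finitely many orientations are changed, the new field $e'_\xi$ is obtained by adding a finite-energy correction, and

$$
\|e'_\xi-e_\xi\|_{L^2(\mathbb R^3)}\le K\|(C'-C)e_\xi\|_{L^2(\mathbb R^3)}. \tag{3}
$$

**Adjoint field.** For $\lambda=\lambda_{z,M}$, let $g=\nabla^sv\in L^2$ be defined by $\int g:C\nabla^s\psi=\lambda(\nabla^s\psi)$ for all $\psi$ with $\nabla\psi\in L^2$. If $|\lambda(\nabla^sw)|\le A\|\nabla^sw\|_{\square_k(z)}$ for all solutions in $\square_k(z)$, then

$$
\|g\|_{L^2(\square_k(z)^c)}\le KAk^{-3/2}. \tag{4}
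$$

Indeed, let $w$ solve $\operatorname{div}C\nabla^sw=\operatorname{div}(g\mathbb 1_{\square_k(z)^c})$. Then $\lambda(\nabla^sw)$ is the square of the left side of (4), while $\|\nabla^sw\|_{L^2}$ is at most $K$ times that left side.

**Block flows.** Partition space into blocks $l_0(z+[0,1)^3)$ with $l_0$ dyadic. A *block field* $Y$ is a smooth vector field on the orientations of one block. We write $YC$ for the derivative of $C$ along $Y$, and set

$$
B_Y(\eta,\xi):=\mathbb E\,\langle e_\eta:(YC)e_\xi\rangle_{\rm block}.
$$

For a finite modification that leaves $U_z$ unchanged, $C'e'-Ce$ is square integrable and divergence free. Hence $\lambda(e')-\lambda(e)=-\int g:(C'-C)e'$. Suppose that a flow $\Phi_t$ acts through block fields with bounded $C^1$ norms on a bounded union of blocks $D$ not containing $Q_z$. Then (3) gives

$$
\lambda(e\circ\Phi_t)-\lambda(e)=-t\int_Dg:(YC)e+O\big(t^2\|g\|_{L^2(D)}\|e\|_{L^2(D)}\big). \tag{5}
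$$

Formulas (3)–(5) also hold on a torus.

**The parameter $T$.** From now on $T$ is large and $T\le\log r<2T$. A quantity, or the probability of an event, is *negligible* if it is $O(\exp(-T^{1+c}))$ for some $c>0$. Fix $\iota>0$ and take $s$ close to 3 in Proposition B.1. Outside a negligible event, its estimates then hold at all scales above $T^{1/3+\iota}$, around any prescribed $e^{O(T)}$ centers.

For dyadic $k\ge2$, let $A(k)$ be the supremum of $R_0[\nabla^sw]$ over all orientations and all solutions in $\square_k$ with $\|\nabla^sw\|_{\square_k}\le1$. Clearly $c\le A(2k)\le2^{3/2}A(k)$. Put $A_T:=\max_{k\le T^{1/3}}A(k)$. By Proposition B.1(c), outside a negligible event,

$$
R_z[\nabla^sw]\le A_TT^{2\iota}\|\nabla^sw\|_{\square_k(z)} \tag{6}
$$

for all $k\ge2T^{1/3+\iota}$ and all solutions $w$ in $\square_k(z)$.

### A.2. Rotations act non-trivially

**Lemma A.1.** *There are finitely many block fields $Y_j$, with a common $l_0$, such that for all non-hydrostatic $\xi,\eta$ some $B_{Y_j}(\eta,\xi)$ is nonzero.*

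*Proof.* The forms $B_Y$ span a finite-dimensional space, and a block field can be repeated on the sub-blocks of a larger block. So it suffices to rule out non-hydrostatic $\xi,\eta$ with $B_Y(\eta,\xi)=0$ for all $l_0$ and $Y$.

*Step 1: reduction to a single crystal.* Take for $Y$ an infinitesimal rotation $W$ of one grain, multiplied by an arbitrary smooth function of a large surrounding block. With $\dot C$ the derivative along $W$, we obtain

$$
\int_{Q_z}e_\eta:\dot Ce_\xi=0\quad\text{a.s., for all }z\text{ and }W. \tag{7}
$$

By Fubini's theorem and continuity, for almost every $\omega$ this holds for all finite modifications of $\omega$.

Give the orientation $I$ to all grains in a ball of radius $k$, and let $k\to\infty$. The rescaled medium homogenizes to a ball of stiffness $C^\circ:=C(I)$ in the matrix $\bar C$. By Eshelby's theorem [14], the limiting strain in the ball is a constant $\xi'$, with $\xi=\xi'+\mathsf H(C^\circ-\bar C)\xi'$ for a fixed tensor $\mathsf H$. Since $(C^\circ-\bar C)I=0$, the matrix $\xi'$ is not hydrostatic. By interior regularity, $e_\xi\to\xi'$ uniformly on bounded sets. Likewise $e_\eta\to\eta'$.

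Put $P:=\dot C\xi'$ and $P':=\dot C\eta'$. The limit of (7) is $\eta':P=0$.

Next, differentiate (7) along $W$ at a grain $z'\ne z$ before passing to the limit. The solution operators converge strongly in $L^2$, because the coefficients converge boundedly and pointwise to $C^\circ$. We obtain $\int_{Q_z}\mu(D)\mathbb 1_{Q_{z'}}=0$, where $\mu(D)$ is the Fourier multiplier with symbol

$$
\mu(\zeta):=P'\zeta\cdot\mathsf A(\zeta)^{-1}P\zeta,\qquad\mathsf A(\zeta)a:=\big(C^\circ(a\odot\zeta)\big)\zeta.
$$

Away from the origin, the kernel of $\mu(D)$ is smooth and homogeneous of degree $-3$. Letting $z-z'\to\infty$ along rational directions shows that it vanishes there. Thus $\mu$ is a bounded polynomial, hence a constant, for every $W$.

*Step 2: one axis.* Let $\mathbf i_1,\mathbf i_2,\mathbf i_3$ be the canonical basis, and let $W_j$ generate the rotations about $\mathbf i_j$. For $W=W_3$, formula (1) gives

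$$
P_{11}=-P_{22}=2\alpha\xi'_{12},\qquad P_{12}=\alpha(\xi'_{11}-\xi'_{22}),\qquad P\mathbf i_3=0,
$$

and similarly for $P'$. So $\mu\equiv\mu(\mathbf i_3)=0$. Evaluating $\mu$ at $\mathbf i_1$ and at $\mathbf i_1+\mathbf i_2$ yields

$$
\frac{P_{11}P'_{11}}{c_{11}}+\frac{P_{12}P'_{12}}{c_{44}}=0,\qquad
\frac{P_{11}P'_{11}}{(c_{11}-c_{12})/2}+\frac{P_{12}P'_{12}}{c_{44}+(c_{11}+c_{12})/2}=0.
$$

This system is non-singular because $c_{11}+c_{12}>0$. Hence $P_{11}P'_{11}=P_{12}P'_{12}=0$. The relation $\eta':P=0$ reads $P_{11}P'_{12}+P_{12}P'_{11}=0$. Together these force $P=0$ or $P'=0$. The same holds for each axis.

*Step 3: two axes.* A matrix annihilated by $\dot C$ for all three axes is hydrostatic. After relabeling the axes, we may thus assume that $P\ne0=P'$ for $W_3$, and that $P=0\ne P'$ for $W_1$.

Take $W=W_1+W_3$. Then $P$ is a nonzero traceless matrix of the $12$-plane, hence invertible in that plane. Similarly $P'$ is a nonzero traceless matrix of the $23$-plane. Again $\mu\equiv\mu(\mathbf i_3)=0$. For $a\perp\mathbf i_3$,

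$$
\mu(\mathbf i_3+ta)=t\,P'_{23}(Pa)_2/c_{44}+O(t^2),
$$

so $P'_{23}=0$. Expanding at $\mathbf i_1$ gives $P_{12}=0$. But then $\mu(\mathbf i_2)=P_{22}P'_{22}/c_{11}\neq0$, a contradiction. □

### A.3. The worst amplification is nearly attained

**Lemma A.2.** *For each small $\iota>0$ and all large $T$, $\ \mathbb P(R_0>A_TT^{-\iota})\ge e^{-T}$.*

*Proof.* The mean stress $\bar CE$ is a nonzero element of Dev, and $\mathcal M$ spans Dev. So $R_0$ is not almost surely zero, which proves the lemma if $A$ is bounded.

Otherwise, call a dyadic $k$ a *record* if $A(k)=\max_{k'\le k}A(k')$. Let $Z_k$ be the maximum of $R_0$ over all modifications of $\omega$ in $\square_{k\log k}$. We claim that, almost surely,

$$
\liminf Z_k/A(k)>0\quad\text{along the records}. \tag{8}
$$

Fix a typical $\omega$ and a sequence of records tending to infinity. It is enough to bound $Z_k/A(k)$ from below on a subsequence.

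*Step 1: the adjoint field does not vanish outside.* Choose orientations in $\square_k$, a solution $w$ with $\|\nabla^sw\|_{\square_k}\le1$, and $\lambda=\lambda_{0,M}$, such that $\lambda(\nabla^sw)\ge A(k)/2$. Keep $\omega$ outside $\square_k$, and let $v$ be the adjoint displacement of this medium. Put $\Omega_t:=(-t/2,t/2)^3$ and

$$
w_k(x):=w(kx)/k,\qquad v_k(x):=k^2v(kx)/A(k).
$$

By (4) and $A(k/2)\le A(k)$, the fields $\nabla^sv_k$ are bounded in $L^2(\Omega_{1/2}^c)$. Subtract rigid motions and pass to a subsequence. Then $w_k\rightharpoonup\bar w$ in $H^1(\Omega_1)$ and $v_k\rightharpoonup\bar v$ in $H^1_{\rm loc}$ outside $\Omega_{1/2}$. The corresponding stresses have weak limits $\sigma_w$ and $\sigma_v$, and $\sigma_v=\bar C\nabla^s\bar v$ outside $\Omega_1$.

Let $\chi\in C_c^\infty(\Omega_1)$ equal 1 near $\overline\Omega_{1/2}$. Test the equation of $v$ with $\chi(\cdot/k)w$ and that of $w$ with $\chi(\cdot/k)v$. Subtracting and using Rellich's theorem gives

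$$
\tfrac12\le\int(\nabla\chi\odot\bar w):\sigma_v-\int(\nabla\chi\odot\bar v):\sigma_w. \tag{9}
$$

The right side is unchanged when a rigid motion is added to $\bar v$. Suppose that $\nabla^s\bar v=0$ outside $\Omega_1$. We may then take $\bar v=0$ there.

Let $\chi$ drop from 1 to 0 in a boundary layer of thickness $t\to0$. The second integral in (9) tends to zero by Poincaré's inequality in the layer. The field $\sigma_v$ is divergence free and vanishes outside $\Omega_1$, so the first integral equals $\int_{\Omega_1}(1-\chi)\nabla^s\bar w:\sigma_v$, which also tends to zero. This contradicts (9).

*Step 2: coupling to the load.* On the connected set $\overline\Omega_1^{\,c}$, the field $\nabla^s\bar v$ is analytic, square integrable and nonzero. It is not everywhere hydrostatic, since a divergence-free pressure is constant.

By (3), the rescaled strains $e'(k\cdot)$ of the modified medium converge weakly along a subsequence to a field $\bar e$ with $\bar e-E\in L^2$. On $\overline\Omega_1^{\,c}$ this field is also analytic and not everywhere hydrostatic. So both fields are non-hydrostatic at some point of that set. By Lemma A.1, there are an index $j$ and a small dyadic cube $D$ near this point with

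$$
b:=\int_DB_{Y_j}(\nabla^s\bar v,\bar e)\ne0.
$$

Run the flow of $Y_j$ on all blocks of $kD$. By (5) and (22), the value of $\lambda$ changes by $-A(k)\big(t(b+o(1))+O(t^2)\big)$. For a fixed small $t$, one of the two configurations therefore has $R_0\ge|\lambda|\ge cA(k)$. This proves (8).

*Step 3: probability.* Let $k$ be a large record. By (8) and (3), with probability at least $1/2$ the orientations outside $\square_{k\log k}$ have two properties: $Z_k\ge2A(k)/\log k$, and $\|e\|_{L^2(\square_{k\log k})}\le k^2$ for every choice of the orientations inside.

By (3), moving each inner orientation by at most $k^{-3}$ then changes $R_0$ by $O(1/k)$. It follows from (O) that

$$
\mathbb P\big(R_0\ge A(k)/\log k\big)\ge\exp(-Kk^3\log^4k).
$$

Take the last record $k\le T^{1/3-\iota/2}$. It satisfies $A(k)\ge cA_TT^{-3\iota/4}$, which finishes the proof. □

### A.4. The amplifying flow

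For $\varepsilon\in(0,1/10)$, let $n$ be the smallest dyadic integer above $T^{1/3+2\varepsilon}$.

**Proposition A.3.** *There are $\gamma_0=\gamma_0(\varepsilon)>0$ and a deterministic flow $\Phi_t$ with the following properties. The flow acts on each block of $\mathcal S:=\square_{8n}\setminus\square_{4n}$ by a bounded linear combination of the $Y_j$, and fixes the other grains. For each $\iota>0$, outside a negligible event,*

$$
|R_z\circ\Phi_t-(1+t)R_z|\le A_T\big(T^{-\gamma_0}|t|+T^\iota t^2\big),\qquad z\in\square_n,\ |t|\le1.
$$

*Proof. Step 1: construction.* We rescale by $n$ three fixed smooth fields, so as to obtain fields supported in $\square_{8n}$:

- a cutoff $\chi$, equal to 1 on $\square_{4n}$;
- a divergence-free vector field $\bar u$, equal to $Ex$ on $\square_{4n}$;
- a divergence-free Dev-valued field $\Sigma$, equal to $\bar CE$ on $\square_{4n}$.

For $\bar u$, cut off a vector potential of $Ex$. For $\Sigma$, let $\psi=\chi x_2^2x_3/2$. Let $\Sigma^0$ be the symmetric divergence-free field with entries $\Sigma^0_{11}=\partial_2^2\psi$, $\Sigma^0_{22}=\partial_1^2\psi$, $\Sigma^0_{12}=-\partial_1\partial_2\psi$ and zero third row. The matrix $\epsilon_{ikl}\partial_k\Sigma^0_{lj}$ is traceless and divergence free in both indices, and its symmetric part equals $\mathbf i_1\odot\mathbf i_2$ on $\square_{4n}$. As the orthonormal frame varies, these constants span Dev. A linear combination gives $\Sigma$.

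The field $\tau:=\bar C\nabla^s\bar u-\Sigma$ is Dev-valued and supported in $\mathcal S$, with $|\tau|+n|\nabla\tau|\le K$.

Write $B_{Y_j}(\eta,E)=\eta:\tau_j$. The $\tau_j$ belong to Dev, and they span it by Lemma A.1. Fix $s<3$ with $s(1/3+\varepsilon)>1$, and let $\beta$ be given by Proposition B.1. Partition $\mathcal S$ into cubes $D$, with centers $x_D$ and dyadic side $k\asymp n^{1-\min(\varepsilon,\beta/5)}$. Then $k\ge T^{1/3+\varepsilon}$. On the blocks of $D$ use the field $Y=\sum_j\theta_{D,j}Y_j$, with bounded coefficients such that

$$
\sum_j\theta_{D,j}\tau_j=-\tau(x_D).
$$

*Step 2: the adjoint field in the shell.* Fix $z\in\square_n$ and $\lambda=\lambda_{z,M}$. We work outside a negligible event, and we may take $\iota$ as small as we wish. By (4) and (6),

$$
\|g\|_{L^2(\square_{2n}^c)}\le Gn^{3/2},\qquad G:=A_TT^{\iota/2}n^{-3}.
$$

Apply Proposition B.1(b) to $v$ in $\square_n(x_D)$. Let $p$ be the affine Taylor polynomial at $x_D$ of the resulting approximation, and let $\eta_D:=\nabla^sp$. Interior regularity gives $|\eta_D|\le KG$ and

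$$
\|v-p\|_{\square_{2k}(x_D)}\le KG\big((n/k)^{3/2}n^{1-\beta}+k^2/n\big).
$$

By Proposition B.1(d), $p$ is within $KGk^{1-\beta}$ of $u_{\eta_D}$ on this cube, up to a rigid motion. Caccioppoli's inequality yields

$$
\|g-e_{\eta_D}\|_D\le K\delta G,\qquad\delta:=(n/k)^{5/2}n^{-\beta}+k/n+k^{-\beta}\le T^{-c}.
$$

Proposition B.1(d) and (e) now give $\|g\|_D\le KG$, $\|e\|_D\le K$, and

$$
\begin{aligned}
\langle g\rangle_D&=\eta_D+O(\delta G),&\langle Cg\rangle_D&=\bar C\eta_D+O(\delta G),\\
\langle Ce\rangle_D&=\bar CE+O(\delta),&\langle g:(YC)e\rangle_D&=-\eta_D:\tau(x_D)+O(\delta G).
\end{aligned} \tag{10}
$$

In particular,

$$
-\int g:(YC)e=\int g:\tau+O(\delta Gn^3). \tag{11}
$$

*Step 3: reciprocity.* Let $\phi:=u_E-Ex$, normalized to have mean zero on $\square_{8n}$. The function $\bar u+\chi\phi$ has compact support and strain $e$ on $Q_z$. Therefore $\lambda(e)=\int g:C\nabla^s(\bar u+\chi\phi)$. Moreover,

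$$
\int\nabla^s(\chi v):(Ce-\bar CE)=0,\qquad\int g:\Sigma=0.
$$

Combining these three identities, we find

$$
\begin{aligned}
\lambda(e)-\int g:\tau={}&\int g:(C-\bar C)(\nabla^s\bar u-\chi E)+\int g:C(\nabla\chi\odot\phi)\\
&-\int(\nabla\chi\odot v):(Ce-\bar CE).
\end{aligned}
$$

All three integrands on the right are supported in $\mathcal S$, and each integral is $O(\delta Gn^3)$:

- For the first, use (10) and the fact that $\nabla^s\bar u-\chi E$ oscillates by $O(k/n)$ on each $D$.
- For the second, use $\|\phi\|_{\square_{8n}}\le Kn^{1-\beta}$.
- For the third, subtract a rigid motion from $v$, which leaves the integral unchanged. By Korn's inequality we can arrange $n^{-1}\|v\|_{\mathcal S}+\|\nabla v\|_{\mathcal S}\le KG$. Then use (10) and Poincaré's inequality on each $D$.

With (11) and (5), this gives

$$
\lambda(e\circ\Phi_t)=(1+t)\lambda(e)+O\big((\delta|t|+t^2)Gn^3\big).
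$$

Taking the maximum over $M$ concludes the proof. □

Define the Jacobian $J_t$ by $\mathbb EF=\mathbb E[(F\circ\Phi_t)J_t]$ for all bounded $F$. It is a product of $O(n^3)$ smooth positive factors, one for each block. Hence there is a random variable $S$ such that, uniformly in $\omega$ and $|t|\le1$,

$$
\log J_t=-tS+O(t^2n^3),\qquad|S|\le Kn^3. \tag{12}
$$

For $|t|\le1/3$, this implies $\mathbb EJ_t^{-3}\le e^{Kt^2n^3}\mathbb EJ_{-3t}=e^{Kt^2n^3}$. Hölder's inequality then gives, for every event $\mathcal A$,

$$
\mathbb P(\mathcal A)\le\mathbb P(\Phi_t\mathcal A)^{3/4}e^{Kt^2n^3}. \tag{13}
$$

### A.5. Local form of the tail

Let $R_z^{(k)}$ be the value of $R_z[\cdot]$ on the periodic strain field of the cell $\square_k(z)$ with mean strain $E$. Apply Proposition B.1(d) with $s=2$. It provides a fixed power $\ell$ of $T$, with $\ell\ge T$, such that outside a negligible event

$$
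|R_z^{(k)}-R_z|\le T^{-10}\quad\text{for all }k\ge\ell. \tag{14}
$$

We define

$$
\tilde R_z:=R_z^{(\ell)},\qquad f:=\max_{z\in\square_n}\tilde R_z,\qquad V(y):=\mathbb P(f>y).
$$

Thus $f$ is the maximum of finitely many real-analytic functions $\tilde\lambda_{z,M}$ on a finite power of $SO(3)$. Such a function has an atomless law unless it is constant. A constant value would have to be zero, since on single crystals $\tilde\lambda_{z,M}=M:C^\circ(U^TEU)$ has Haar mean zero. Hence $V$ is continuous on $(0,\infty)$.

Call $y$ a *high level* if $e^{-8T}\le V(y)\le e^{-2T}$. By Lemma A.2 and (14), $V$ takes every value in this range, and high levels satisfy

$$
y\ge A_TT^{-o(1)}\ge T^{-o(1)}. \tag{15}
$$

The energy estimate also gives $y\le K\ell^{3/2}$.

**Lemma A.4.** *There is $c_1\in(0,1)$, independent of $\varepsilon$, such that every high level satisfies*

$$
V(y+T^{-1/2-c_1})\le KT^{-c_1}V(y).
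$$

*Proof.* Let $\mathcal L$ be the sum over grains of the weighted Laplacians on $SO(3)$ that are symmetric for the orientation law. Let $\tilde e$ and $\tilde g$ be the periodic strain and adjoint fields associated with $\tilde\lambda=\tilde\lambda_{z,M}$. Apply (5) to rotations of a single grain $z'\ne z$, and differentiate the equation directly for the grain $z$. This gives

$$
|\mathcal L\tilde\lambda|\le K\|\tilde e\|_{L^2(Q_z)}+K\sum_{z'}\|\tilde g\|_{L^2(Q_{z'})}\|\tilde e\|_{L^2(Q_{z'})}.
$$

The right side is always at most $K\ell^{3/2}$.

Put $k_0=T^{1/3+\iota}$, and let $c_0$ be the hole-filling exponent in (21). By (21), Proposition B.1(c) and (4), outside a negligible event and for all $k\le\ell$,

$$
\|\tilde g\|_{L^2(\square_k(z)^c)}\le K(k\wedge k_0)^{3/2-c_0}k^{-3/2},\qquad
\|\tilde e\|_{\square_k(z)}\le K\Big(\frac{k_0}{k\wedge k_0}\Big)^{3/2-c_0}.
$$

Each of the $O(\log T)$ dyadic shells around $z$ therefore contributes at most $Kk_0^{3/2-c_0}$. For small $\iota$ we get $|\mathcal L\tilde\lambda|\le T^{1/2-2c_1}$, with $c_1:=c_0/8$.

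Let $d=T^{-1/2-c_1}$ and $\psi=\min((f-y)_+,d)$. Approximating the maximum by a log-sum-exp shows that $\mathcal Lf\ge-\max_{z,M}|\mathcal L\tilde\lambda_{z,M}|$ in the weak sense. Hence

$$
\mathbb E|\nabla\psi|^2=\mathbb E[\nabla\psi\cdot\nabla f]\le2d\,T^{1/2-2c_1}V(y).
$$

A smooth positive density on $SO(3)$ satisfies a logarithmic Sobolev inequality, and this inequality tensorizes [15]. So $\operatorname{Ent}(\psi^2)\le K\mathbb E|\nabla\psi|^2$. On the other hand, Jensen's inequality gives

$$
\operatorname{Ent}(\psi^2)\ge\mathbb E[\psi^2]\log\frac1{V(y)}\ge2Td^2V(y+d).
$$

Comparing the two bounds proves the lemma. □

From now on we fix $\varepsilon\le c_1/10$.

**Proposition A.5.** *There is $\gamma_1\in(0,1/2)$ with the following property, where $\varrho:=T^{-\gamma_1}$. For every high level $y$ there is a probability measure $\pi_y$ on $(0,Kn^3]$ such that*

$$
\sup_{t\ge0}\Big|\frac{V(y(1+t))}{V(y)}-\int e^{-st}\,\pi_y(ds)\Big|\le K\varrho.
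$$

*Proof.* Put

$$
h(t):=V(y(1+t))/V(y),\qquad w(t):=\mathbb E[e^{-tS}\mid f>y],\qquad t_1:=T^{-1/2-4\varepsilon}.
$$

Take $\gamma_1<\min(\gamma_0,\varepsilon)$. Then $t_1^2n^3\le\varrho$. By Lemma A.4 and (15), we also have $h(t_1/2)\le\varrho$.

Let $0\le t\le t_1$. Proposition A.3, (14) and (15) give

$$
|f\circ\Phi_t-(1+t)f|\le y\,d(t),\qquad d(t):=\varrho t+T^{-9},
$$

outside an event which, by (13), is negligible for the measure $J_t\mathbb P$. Off this event,

$$
\{f\circ\Phi_t>y(1+t+d(t))\}\subset\{f>y\}\subset\{f\circ\Phi_t>y(1+t-d(t))\}.
$$

Integrating against $J_t\mathbb P$ and using (12), we obtain

$$
h(t+d(t))\le(1+K\varrho)w(t)+\varrho,\qquad w(t)\le(1+K\varrho)h(t-d(t))+\varrho. \tag{16}
$$

In particular $w(t_1)\le K\varrho$. The contribution of $\{S\le0\}$ to $w(t)$ is nondecreasing in $t$, so it is at most $K\varrho$ on $[0,t_1]$. Let $\pi_y$ be the law of $S$ given $\{f>y,\ S>0\}$, and let $w_+$ be its Laplace transform. Then $|w-w_+|\le K\varrho$ on $[0,t_1]$.

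Since $|tw_+'(t)|\le1$ and $|w_+'|\le Kn^3$, moving $t$ by $O(d(t))$ within $[0,\infty)$ changes $w_+$ by $O(\varrho)$. Thus (16) yields $|h-w_+|\le K\varrho$ on $[0,t_1/2]$, where for $t<T^{-9}$ the upper bound on $h$ is simply $h\le1$. Beyond $t_1/2$, both functions are $O(\varrho)$ by monotonicity. □

### A.6. Poisson approximation

Let $m$ be the smallest dyadic integer above $T^{1/3+\varepsilon}$. Distances below are in the sup norm.

**Lemma A.6.** *If $y$ is a high level and $|z-z'|>m$, then*

$$
\mathbb P(\tilde R_z>y,\ \tilde R_{z'}>y)\le p_2:=e^{-T/2}V(y).
$$

*Proof.* By Proposition B.1(d) and (6), there is $\beta\in(0,1)$ such that $|R_z^{(m)}-R_z|\le A_TT^{o(1)}m^{-\beta}$ outside a negligible event. By (15), this is at most $y\vartheta/2$, where $\vartheta:=T^{-\beta/4}$. The variables $R_z^{(m)}$ and $R_{z'}^{(m)}$ are independent. Up to a negligible term, the probability in question is therefore at most

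$$
\mathbb P\big(R_0>y(1-2\vartheta)\big)^2.
$$

Now use the flow of Proposition A.3 with $\beta/24$ in place of $\varepsilon$, at time $t=4\vartheta$. Outside a negligible event, it maps $\{R_0>y(1-2\vartheta)\}$ into $\{R_0>y(1+\vartheta)\}$. The latter event has probability at most $2V(y)$. For this flow the exponent in (13) is $O(T^{1-\beta/4})$, so

$$
\mathbb P\big(R_0>y(1-2\vartheta)\big)\le V(y)^{3/4}e^{o(T)}.
$$

The lemma follows because $V(y)^{1/2}\le e^{-T}$. □

Extend the orientations of the cell periodically, and let $\tilde X(r)$ be the maximum of $\tilde R_z$ over the torus. Re-centering the cell at each grain, (14) and a union bound give

$$
|X(r)-\tilde X(r)|\le2T^{-10}\quad\text{outside a negligible event}. \tag{17}
$$

**Proposition A.7.** *With $\Lambda(y):=(r/n)^3V(y)$,*

$$
\sup_y\big|\mathbb P(\tilde X(r)\le y)-e^{-\Lambda(y)}\big|\le KT^{-\varepsilon}.
$$

*Proof.* By monotonicity we may assume $1/T\le\Lambda(y)\le T$, so that $y$ is a high level. Call $z$ an *exceedance* if $\tilde R_z>y$. Let $I_z$ be the indicator that $z$ is an exceedance and that no exceedance within distance $m$ precedes it. Here $z'$ precedes $z$ if $z'-z$ is lexicographically negative. Put $p:=\mathbb EI_z\le V(y)$.

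Two distinct sites with $I=1$ are more than $m$ apart, so $\mathbb E[I_zI_{z'}]\le p_2$ whenever $0<|z-z'|\le2\ell$.

Suppose next that $z$ is an exceedance and that no exceedance lies at a distance in $(m,2m]$ from $z$. Then the first exceedance within distance $m$ of $z$ has $I=1$. These two observations give

$$
n^3p-n^6p_2\le V(y)\le(n+2m)^3p+Kn^6p_2.
$$

Hence $r^3p=\Lambda(y)(1+O(T^{-\varepsilon}))$. They also show that $N:=\sum_zI_z$, summed over the torus, satisfies

$$
|\mathbb P(N=0)-\mathbb P(\tilde X(r)\le y)|\le Kr^3m^3p_2.
$$

Finally, $I_z$ is independent of the family of indicators at distance more than $2\ell$. The Chen–Stein bound [16, Theorem 1] gives

$$
|\mathbb P(N=0)-e^{-r^3p}|\le Kr^3\ell^3(p^2+p_2).
$$

The last two errors are $O(e^{-T/3})$. □

### A.7. Proofs of the theorems

A product $G$ of Gumbel cdfs with scales at least $T^{-2}$ satisfies $G'\le T^2G\log(1/G)\le T^2$. By (17) and Proposition A.7, it is therefore enough to approximate $e^{-\Lambda}$ by such a product.

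**Proof of Theorem 1.** Take $T=\log r$, and choose a high level $y_0$ with $\Lambda(y_0)=\varrho^{-1/2}$. Replace $\pi_{y_0}$ by a finitely supported probability measure $\sum_jp_j\delta_{s_j}$. To do so, move a mass of at most $\varrho$ away from the origin and round $s$ to a power of $1+\varrho$. This changes the Laplace transform by $O(\varrho)$, uniformly. Proposition A.5 gives

$$
\Big|\Lambda(y)-\varrho^{-1/2}\sum_jp_je^{-s_j(y/y_0-1)}\Big|\le K\varrho^{1/2},\qquad y\ge y_0.
$$

Let $G_r(y):=\exp\big(-\varrho^{-1/2}\sum_jp_je^{-s_j(y/y_0-1)}\big)$. This is a product of Gumbel cdfs, with scales $y_0/s_j\ge T^{-2}$. For $y<y_0$, both $G_r(y)$ and $e^{-\Lambda(y)}$ are at most $\exp(-\varrho^{-1/2})$. □

**Proof of Theorem 2.** Take $\varepsilon\le\min(c_1/10,\kappa/12)$ and $T$ dyadic. For integers $j\in[2T,7T+2]$, choose $y_j$ with $V(y_j)=e^{-j}$. Set

$$
\Delta_j:=y_{j+1}-y_j,\qquad q_j:=\Delta_{j+1}/\Delta_j.
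$$

Let $Z_j:=\exp(-s\Delta_j/y_j)$, where $s$ has law $\pi_{y_j}$. Proposition A.5 reads

$$
\sup_{x\ge0}\big|e^jV(y_j+x\Delta_j)-\mathbb EZ_j^x\big|\le K\varrho. \tag{18}
$$

In particular,

$$
\mathbb EZ_j=e^{-1}+O(\varrho),\qquad\mathbb EZ_j^{1+q_j}=e^{-2}+O(\varrho). \tag{19}
$$

The first relation implies $\Delta_j/y_j\ge cn^{-3}\ge cT^{-1-\kappa/2}$. With the bounds on high levels, it follows that $\log y_j$ and $\log\Delta_j$ are $O(\log T)$.

By Jensen's inequality, (19) gives $\log q_j\ge-K\varrho$. On the other hand, the sum $\sum_{j=2T}^{7T}\log q_j$ telescopes and is $O(\log T)$. Applying Markov's inequality to the nonnegative numbers $\log q_j+K\varrho$, we find that $|q_j-1|\le\varrho^{1/2}$ for all but $K\varrho^{1/2}T$ indices.

Likewise $\sum_j\log(1+\Delta_j/y_j)=O(\log T)$. So $\Delta_j/y_j\le T^{-1+\kappa/2}$ for all but $KT^{1-\kappa/2}\log T$ indices. Call $j$ *regular* if both bounds hold.

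For regular $j$, (19) gives $\mathbb EZ_j^2=e^{-2}+O(\varrho^{1/2})$, and hence $\mathbb E|Z_j-e^{-1}|\le K\varrho^{1/4}$. For $0<Z\le1$ one has $\sup_{x\ge0}|Z^x-e^{-x}|\le K|Z-e^{-1}|$. Therefore (18) becomes

$$
\sup_{x\ge0}\big|e^jV(y_j+x\Delta_j)-e^{-x}\big|\le K\varrho^{1/4}. \tag{20}
$$

For $T\le\log r<2T$, let $j=j(r):=\lfloor\log(\varrho^{1/8}r^3/n^3)\rfloor$. Then $j\in[2T,7T]$ and $\Lambda(y_j)\asymp\varrho^{-1/8}$. If $j$ is regular, put

$$
a_r:=\Delta_j,\qquad b_r:=y_j+\Delta_j\log\Lambda(y_j).
$$

By (20), $\Lambda(y)=e^{-(y-b_r)/a_r}+O(\varrho^{1/8})$ for $y\ge y_j$. Below $y_j$, both cdfs are at most $\exp(-\varrho^{-1/8})$. This proves the Gumbel approximation. The bounds on $a_r/b_r$ follow from $b_r=y_j(1+o(1))$.

Let $\mathcal E$ consist of the sizes for which $j(r)$ is not regular, together with finitely many small sizes. For a given $T$, the sizes with a given $j(r)$ lie in an interval of ratio $e^{1/3}$, so they contribute at most 1 to $\sum1/r$. Each dyadic $T$ thus contributes $O(T^{1-\gamma})$ for some $\gamma>0$. Summing over dyadic $T\le\log N$ completes the proof. □

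**Proof of Theorem 3.** We may pass to subsequences freely. Assume that the type of each component is fixed and that the weights converge to limits $\pi_j$. Let $\Xi_{i,j}$ be independent variables having the component laws of $\widehat F_i$.

Fix $j$ with $\pi_j>0$, and change location and scale so that $\Xi_{i,j}$ is standard. Along a subsequence, every other component converges to a non-degenerate law of its type, converges to a point mass, or sends all its mass to $\pm\infty$. So $\widehat F_i$ converges, off a finite set, to a non-constant function $F>0$.

By Theorem 1, $H:=-\log F$ is a limit of positive combinations of decreasing exponentials. These functions are convex, so they converge everywhere. The continuity theorem for Laplace transforms [17, XIII.1] gives

$$
H(x)=\int_{[0,\infty)}e^{-sx}\,\nu(ds),\qquad x\in\mathbb R,
$$

with $\nu((0,\infty))>0$. Thus $H$ is continuous and grows at least exponentially at $-\infty$. Among the components with positive limiting weight, this excludes point masses, mass at $-\infty$, and Normal limits, since a Normal limit would give $H(x)=O(x^2)$. In particular, component $j$ is Gumbel.

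We now have $F(x)=\sum_lp_l\exp(-d_le^{-s_lx})$, with $p_l>0$ and distinct pairs $(s_l,d_l)$. Let $(s_1,d_1)$ be the lexicographically smallest pair. Then

$$
H(x)=d_1e^{-s_1x}-\log p_1+o(1),\qquad x\to-\infty.
$$

It follows successively that $\nu$ vanishes on $(s_1,\infty)$, has mass $d_1$ at $s_1$, vanishes on $(0,s_1)$, and has mass $-\log p_1$ at $0$. So the sum defining $F$ has only one term.

Consequently, each other component $k$ with $\pi_k>0$ either has the same limit as component $j$ or escapes to $+\infty$. The probability $\mathbb P(\Xi_{i,k}>\Xi_{i,j})$ tends to $1/2$ in the first case and to $1$ in the second. Exchanging $j$ and $k$ shows that $\mathbb P(\Xi_{i,j}>\Xi_{i,k})$ also tends to $1/2$ or $1$, so the second case is impossible. All components of positive limiting weight therefore merge into one Gumbel law. □

## Appendix B: Supplementary materials

### B.1. Classical facts

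We use Korn's and Caccioppoli's inequalities, and interior regularity and analyticity for constant coefficients. We also use two standard consequences of Caccioppoli's inequality [18]. The first is Meyers' interior $L^p$ estimate for gradients, for some $p>2$. The second is the hole-filling estimate: for some $c_0\in(0,1)$ and all solutions in $\square_N$,

$$
\|\nabla^sw\|_{L^2(\square_k)}\le K(k/N)^{c_0}\|\nabla^sw\|_{L^2(\square_N)},\qquad1\le k\le N. \tag{21}
$$

From qualitative homogenization [19], the fields $e_\xi$ exist and are stationary, with $\mathbb E\langle e_\xi\rangle_{Q_0}=\xi$ and $\mathbb E\langle Ce_\xi\rangle_{Q_0}=\bar C\xi$. Almost surely $C(k\cdot)$ H-converges to $\bar C$, and H-convergence is local.

Suppose that $w_k\rightharpoonup\bar w$ in $H^1_{\rm loc}(O)$ are solutions for $C(k\cdot)$. Their stresses then converge weakly to $\bar C\nabla^s\bar w$, and the corrector theorem gives $\nabla^sw_k(x)-e_{\nabla^s\bar w(x)}(kx)\to0$ in $L^2_{\rm loc}(O)$. For two such sequences and a cube $D\Subset O$, the ergodic theorem yields

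$$
\int_D\nabla^sv_k:(Y_jC)(k\cdot)\nabla^sw_k\longrightarrow\int_DB_{Y_j}(\nabla^s\bar v,\nabla^s\bar w). \tag{22}
$$

### B.2. Quantitative estimates

Estimates of the following kind are known, see [7, 8, 9], and the iteration in part (c) is that of Armstrong and Smart [7]. We include a proof in order to have them for periodic elastic cells in exactly the form used above.

Let $u_\xi^N=\xi x+\phi$ be the periodic solution on $\square_N$, with $\phi$ of mean zero. We take $|\xi|,|\eta|\le1$. By stationarity, the statements hold around any center.

**Proposition B.1.** *For each $s\in(0,3)$ there are $\beta\in(0,1)$, $K$ and a random variable $\mathcal X$ with $\mathbb P(\mathcal X>k)\le Ke^{-k^s}$, such that (a)–(d) hold for all integers $N\ge k\ge\mathcal X$.*

*(a) $\|u_\xi^N-\xi x\|_{\square_N}\le KN^{1-\beta}$.*

*(b) For every solution $w$ in $\square_N$, there is a solution $\bar w$ in $\square_{N/2}$ of an elasticity system with constant coefficients and the same ellipticity bounds, such that $\|w-\bar w\|_{\square_{N/2}}\le KN^{1-\beta}\|\nabla^sw\|_{\square_N}$.*

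*(c) Every solution in $\square_N$ satisfies $\|\nabla^sw\|_{\square_k}\le K\|\nabla^sw\|_{\square_N}$.*

*(d) If $N\ge2k$, then $\|\nabla u_\xi^N-\nabla u_\xi\|_{\square_k}\le KN^{-\beta}$. Moreover, $\|\nabla u_\xi\|_{\square_k}\le K$ and $\inf_{b\in\mathbb R^3}\|u_\xi-\xi x-b\|_{\square_k}\le Kk^{1-\beta}$.*

*(e) Fix a block field $Y$, and let $D$ be a cube of side $k$ made of blocks. With probability at least $1-Ke^{-k^s}$, the averages over $D$ of $e_\xi$, $Ce_\xi$ and $e_\eta:(YC)e_\xi$ are within $Kk^{-\beta}$ of $\xi$, $\bar C\xi$ and $B_Y(\eta,\xi)$, respectively.*

*Proof. Concentration.* By Meyers' estimate and (3), there is $\sigma\in(0,1/2)$ such that changing a proportion $\theta$ of the grains changes $\nabla u_\xi^N$ by at most $K\theta^\sigma$ in the norm $\|\cdot\|_{\square_N}$.

By the bounded differences inequality [20], the Hamming distance to any set of probability at least $1/2$ exceeds $\theta N^3$ with probability at most $2e^{-\theta^2N^3}$. Take $\theta=N^{-\chi_0}$, where $\chi_0>0$ and $3-2\chi_0>s$. A functional that changes by at most $K'\theta^\sigma$ under such modifications is then within $K'\theta^\sigma$ of its median, except with probability $4\exp(-N^{3-2\chi_0})$.

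Apply this to the averages of $\nabla\phi$ and $C\nabla^su_\xi^N$ over all lattice cubes of the torus of side $\delta N$, where $\delta:=N^{-2\sigma\chi_0/5}$. Here $K'=K\delta^{-3/2}$, so $K'\theta^\sigma=K\delta$. By translation invariance, the means of these averages are $0$ and $C_N\xi$, where $C_N$ is the expected apparent stiffness of the cell. The averages are bounded by $K'$, so their means and medians differ by $O(\delta)$.

Let $\mathcal X$ be a scale beyond which all these averages are within $K\delta$ of their means. It has the stated tail. Let $F$ be $\nabla\phi$ or $C\nabla^su_\xi^N-C_N\xi$. Averaging Poincaré's inequality over the small cubes gives, for periodic $\psi$,

$$
|\langle F:\psi\rangle_{\square_N}|\le K\delta\big(\|\psi\|_{\square_N}+N\|\nabla\psi\|_{\square_N}\big). \tag{23}
$$

*Part (a).* Take $F=\nabla\phi$ and $\psi=\nabla\Delta^{-1}\phi$ in (23).

*Part (b).* Rescale to the unit cube, and normalize so that $\|\nabla^sw\|_{L^2}=1$ and $\|w\|_{H^1}\le K$. For a smooth compactly supported $\zeta$, the two equations imply

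$$
\int(\nabla\zeta\odot w):C\nabla^su_\xi^N=\int(\nabla\zeta\odot u_\xi^N):C\nabla^sw.
$$

Using (23) and the bound obtained in (a), replace $C\nabla^su^N_\xi$ by $C_N\xi$ and $u_\xi^N$ by $\xi x$. An integration by parts gives

$$
\Big|\int\zeta\,(C-C_N)\nabla^sw\Big|\le K\delta\|\zeta\|_{C^2}.
$$

The mollification $w_h$ of $w$ at scale $h$ thus satisfies $\operatorname{div}C_N\nabla^sw_h=\operatorname{div}F_h$ on the half cube, with $|F_h|\le K\delta h^{-5}$. Let $\bar w$ be the $C_N$-solution with the same boundary values as $w_h$. Then $\|w-\bar w\|_{L^2}\le K(h+\delta h^{-5})$. Choose $h=\delta^{1/6}$.

*Part (c).* Let $N_j=\theta_0^jN$, with $\theta_0$ a small constant. Let $p_j$ be the best affine approximation of $w$ in $L^2(\square_{N_j})$, and put $D_j:=N_j^{-1}\|w-p_j\|_{\square_{N_j}}$. As long as $N_j\ge Kk$, part (b), Caccioppoli's inequality and interior regularity give

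$$
D_{j+1}\le\tfrac12D_j+KN_j^{-\beta}(D_j+|\nabla p_j|),\qquad|\nabla p_{j+1}|\le|\nabla p_j|+K_1D_j.
$$

The quantity $|\nabla p_j|+2K_1D_j$ therefore grows at each step by a factor of at most $1+KN_j^{-\beta}$. These factors have a bounded product. Caccioppoli's inequality yields $\|\nabla w\|_{\square_k}\le K\|\nabla w\|_{\square_N}$. Subtracting a rigid motion and applying Korn's inequality gives (c).

*Part (d).* For $2k\le N\le N'\le2N$, part (a), Caccioppoli's inequality and the preceding estimate give

$$
\|\nabla u_\xi^N-\nabla u_\xi^{N'}\|_{\square_k}\le KN^{-\beta}.
$$

Summing over dyadic scales produces an entire limit solution satisfying the first bound. The case $N=2k$ gives the other two. The limit equals $u_\xi$ up to a constant, because the estimate proved in (c) forces a sublinear entire solution to be constant.

*Part (e).* By (d), we may replace $e_\xi$ and $e_\eta$ on $D$ by the periodic fields of the concentric cube of side $2k$, at a cost of $Kk^{-\beta}$. The concentration argument then shows, after decreasing $\beta$, that each average is within $Kk^{-\beta}$ of a constant with the stated probability. The original averages have bounded second moments, by (d) and the tail of $\mathcal X$. Hence each constant is within $Kk^{-\beta}$ of the corresponding expectation. □
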